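# Optimal Robustness Radii for Structure Learning of Discrete Pairwise Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the data distribution can move from a discrete pairwise Markov network before the graph becomes unrecoverable. Let the network have $n$ variables, alphabet size $k$, width $\lambda$ and minimum edge weight $\eta\le\min\{1,\lambda/2\}$. We prove that the critical radius is $\Theta(\eta k^{-2}e^{-4\lambda})$ in Wasserstein or total variation distance and $\Theta(\eta^2k^{-2}e^{-4\lambda})$ in KL divergence, with universal constants. The first radius is unchanged when each variable has its own corruption budget, in which case every sample may be corrupted. One polynomial-time estimator attains these radii from $O(k^2e^{4\lambda}(k+\ln n)/\eta^2)$ samples. The previous guarantee for distributionally robust structure learning used at least order $\lambda^2k^4e^{14\lambda}\ln(nk)/\eta^4$ samples and covered only clean data. We obtain the optimal sample complexity whenever $k=O(\ln n)$ or $\lambda=O(1)$.

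## 1 INTRODUCTION

A Markov random field (MRF) describes the conditional independences of a random vector by an undirected graph. Structure learning asks for this graph given samples. For discrete pairwise MRFs of bounded width, efficient algorithms need a number of clean samples that is only logarithmic in the number of variables (Klivans and Meka, 2017; Wu et al., 2019; Vuffray et al., 2020).

Since recorded data are rarely clean, Li et al. (2022) proposed estimators based on distributionally robust optimization (DRO). Their main result, Theorem 3, states that the Wasserstein DRO estimator with radius parameter $\varepsilon_0$ recovers the graph with probability $1-\rho$ from
$$m=O\Big(\frac{\lambda^2k^4e^{14\lambda}\,(\varepsilon_0^2+\ln(nk/\rho))}{\eta^4}\Big)\tag{1}$$
samples. Their Theorem 4 treats the Kullback–Leibler (KL) divergence, with $\varepsilon_0$ in place of $\varepsilon_0^2$. As they point out, both theorems assume clean samples. The amount of perturbation that can be tolerated is left undetermined.

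We determine this amount and lower the sample complexity at the same time, using a different estimator. It treats one pair of nodes at a time and reads the edge weights from cross ratios of four reweighted frequencies. The first-order errors of the reweighting cancel in the ratio. Two further devices, a slowly varying weight and a convex trimming step, remove all extraneous factors of $\lambda$.

**Contribution.** Write $K=k^2e^{4\lambda}$ and let $\eta\le1$. (1) We recover the graph in polynomial time from $O(K(k+\ln(n/\rho))/\eta^2)$ samples, even after a KL perturbation of order $\eta^2/K$ and a corruption of every variable at a rate of order $\eta/K$. (2) We prove that both radii are optimal up to universal constants for $\eta\le\lambda/2$, and that $\Omega(K\ln(nk/\rho)/\eta^2)$ samples are necessary. (3) We handle adversaries who inspect the whole data set, losing at most a factor $1+\lambda$ in the error.

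### 1.1 Related Work

For clean data, Santhanam and Wainwright (2012) showed that exponential dependence on the width is unavoidable. Wu et al. (2019) proved (1) with $\varepsilon_0=0$ for constrained logistic regression. The bounded-width guarantee of Vuffray et al. (2020) also scales as $\eta^{-4}$, with exponential factor $e^{8\lambda}$ in the binary case.

Work on corrupted data has concentrated on Ising models. Lindgren et al. (2019) gave upper and lower bounds for adversarial corruption and showed that a tiny corrupted fraction can hide an edge. Goel et al. (2019) treated independent failures of known rate. Prasad et al. (2020) obtained near-optimal rates under Huber contamination at high temperature. For general width and degree $d$, they showed that total variation distance $\zeta$ implies nodewise $\ell_2$ parameter distance $O(\min\{\sqrt\zeta,\zeta\sqrt d\}\lambda e^{O(\lambda)})$. Diakonikolas et al. (2021) gave efficient algorithms under Dobrushin's condition. To our knowledge, the critical radii for general width were not known even for $k=2$.

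Several ingredients come from earlier work. Entrywise contamination was studied by Alqallaf et al. (2009), and our coordinatewise distance follows Liu et al. (2021). The loss in (2) and (6) is the variational KL loss of Nguyen et al. (2010), a relative of interaction screening (Vuffray et al., 2016) and calibrated estimation (Tan, 2020). Cancellation in a cross ratio is the principle of doubly robust odds ratio estimation (Tchetgen Tchetgen et al., 2010), and we split the sample as in Chernozhukov et al. (2018). Other forms of trimming and debiasing for density ratios appear in Liu et al. (2017) and Kim et al. (2021).

## 2 PRELIMINARIES

### 2.1 Notations

Let $n,k\ge2$, $\lambda>0$, and
$$K=k^2e^{4\lambda},\qquad\bar\lambda=1+\lambda,\qquad\Lambda=1+\lambda/6.$$
Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences. We write $x_+=\max\{x,0\}$ and $\ell(x)=\ln(1+e^{-x})$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a matrix or value of a function. The $k\times k$ centering matrix $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\intercal/k$ satisfies $\|\Pi M\Pi\|_\infty\le4\|M\|_\infty$.

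A function on $[k]^n$ is *additive* if it has the form $u(z)=u_0+\sum_lu_l(z_l)$. Its norm $\|u\|_{\rm add}$ is the minimum of $|u_0|+\sum_l\|u_l\|_\infty$ over such representations. For any function $\phi$, let $\mathrm{osc}_l(\phi)$ be the largest change in $\phi$ caused by changing coordinate $l$ alone, and put
$$\|\phi\|_*=\|\phi\|_\infty+\sum_l\mathrm{osc}_l(\phi).$$
We use two immediate properties throughout. First, $\|\phi\psi\|_*\le\|\phi\|_*\|\psi\|_*$. Second, if $u$ is additive and $g$ is $b$-Lipschitz on the range of $u$, then $\|g(u)\|_*\le\|g(u)\|_\infty+2b\|u\|_{\rm add}$.

### 2.2 Pairwise Markov Networks over a General Alphabet

The model and assumptions are those of Li et al. (2022).

**Definition 1.** *A pairwise Markov network is a distribution on $[k]^n$ of the form*
$$\mathbb P[Z=z]\propto\exp\Big(\sum_{i<j}W^{(ij)}_{z_iz_j}+\sum_i\theta^{(i)}_{z_i}\Big).$$
*We set $W^{(ji)}=W^{(ij)\intercal}$. The graph $\mathcal G$ joins $i$ and $j$ when $W^{(ij)}\ne0$.*

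**Assumption 1.** *All rows and columns of each $W^{(ij)}$ sum to zero, and the width is at most $\lambda$, that is, $|\theta^{(i)}_a|+\sum_{j\ne i}\max_b|W^{(ij)}_{ab}|\le\lambda$ for all $i,a$.*

**Assumption 2.** *Every edge satisfies $\|W^{(ij)}\|_\infty\ge\eta$.*

Let $\mathcal M(\lambda)$ be the class of networks satisfying Assumption 1, and $\mathcal M(\lambda,\eta)$ the class satisfying both. A plain $\mathbb E$ always denotes expectation under the true network $\mathbb P$.

For $I\subseteq[n]$, let $X=Z_{-I}$ collect the variables outside $I$. We call $y\in[k]^I$ a *cell* and write
$$1_y=1\{Z_I=y\},\qquad\mu_y(x)=\mathbb P[Z_I=y,X=x],\qquad p_y=\mathbb E1_y.$$

**Fact 1.** *If cells $y,y'$ differ in $d$ coordinates, then $f=\ln(\mu_{y'}/\mu_y)$ is additive with $\|f\|_{\rm add}\le2d\lambda$. Moreover, $\mathbb E[1_{y'}e^{-f}\xi]=\mathbb E[1_y\xi]$ for every function $\xi$ of $X$.*

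Indeed, changing $z_i$ from $a$ to $a'$ adds $\theta^{(i)}_{a'}-\theta^{(i)}_a+\sum_{l\ne i}(W^{(il)}_{a'z_l}-W^{(il)}_{az_l})$ to the log probability. The identity follows from the definition of $f$.

### 2.3 Distributionally Robust Learning

We let the samples come from an arbitrary member of an ambiguity set around $\mathbb P$.

**Definition 2.** *The squared Hellinger distance and the coordinatewise transport distance are*
$$H^2(\mathbb Q,\mathbb Q')=\sum_z\big(\sqrt{\mathbb Q(z)}-\sqrt{\mathbb Q'(z)}\big)^2,\qquad \mathsf d(\mathbb Q,\mathbb Q')=\min_{(Z,Z')}\max_{l\in[n]}\Pr[Z_l\ne Z'_l],$$
*where the minimum is over couplings of $\mathbb Q$ and $\mathbb Q'$.*

**Definition 3.** *The ambiguity set $\mathcal A_{\varepsilon,\zeta}(\mathbb P)$ consists of all $\mathbb Q$ for which some $\mathbb Q'$ satisfies $H^2(\mathbb Q',\mathbb P)\le\varepsilon$ and $\mathsf d(\mathbb Q,\mathbb Q')\le\zeta$.*

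The KL divergence in either direction is at least $H^2$. Also $\mathsf d\le\mathrm{TV}\le W_1$, where $W_1$ is the Wasserstein distance with Hamming cost. Hence $\mathcal A_{\varepsilon,\zeta}(\mathbb P)$ contains the KL balls of radius $\varepsilon$ and the total variation and Wasserstein balls of radius $\zeta$. It is much larger than these, since it allows $\zeta n$ expected changes per sample.

## 3 DISTRIBUTIONALLY ROBUST STRUCTURE LEARNING

This section expresses the edge weights as cross ratios and gives convex programs that estimate them. Proofs are in the supplementary material.

### 3.1 Learning Edge Weights from Cross Ratios

Fix $I=\{i,j\}$ and a reference cell $y_0=(a_0,b_0)$. Put $f_{ab}=\ln(\mu_{(a,b)}/\mu_{y_0})$.

**Proposition 1.** *The function $J_{ab}=f_{ab}-f_{ab_0}-f_{a_0b}$ is constant, $|J_{ab}|\le4\lambda$, and $W^{(ij)}=\Pi J\Pi$.*

Only $f_{ab_0}$ and $f_{a_0b}$ need to be fitted. Each compares cells that differ in one coordinate, which makes it easier to estimate than $J_{ab}$ by a factor exponential in $\lambda$. This margin pays for the later steps.

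### 3.2 Tractable Formulations

Split the sample into two halves, with empirical averages $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$. For each pair $i<j$, let $y_0=(a_0,b_0)$ be the most frequent cell in the first half. Set $\hat J_{ab}=0$ if $a=a_0$ or $b=b_0$. For any other $(a,b)$, put
$$y_1=(a,b_0),\qquad y_2=(a_0,b),\qquad y_3=(a,b),$$
abbreviate $1_h=1_{y_h}$, and carry out four steps. The variables $u$ and $v$ range over additive functions of $X$.

**Pilot fit.** For $h=1,2$, compute
$$\hat f_h\in\arg\min_{\|u\|_{\rm add}\le2\lambda}\hat{\mathbb E}_1[1_0u+1_he^{-u}].\tag{2}$$
Set $\hat f_0=0$ and $\hat f_3=\hat f_1+\hat f_2$.

**Weighting.** Let $t=\hat{\mathbb E}_1[1_0\hat f_3]/\hat{\mathbb E}_1[1_0]$ and $F=\hat f_3-t$. Define
$$w=\frac{e^F\,\ell(F-\Lambda)}{\Lambda},\qquad\phi_h=1_h\,w\,e^{-\hat f_h}\quad(h=0,1,2,3).\tag{3}$$

**Trimming.** For $h=0,1,2,3$, compute
$$\hat T_h=\min\Big\{\hat{\mathbb E}_2[\phi_h(2-v)_+]\;:\;\|v\|_{\rm add}\le50,\ \ \hat{\mathbb E}_2[\phi_0v^2]\le\hat{\mathbb E}_2[\phi_0]\Big\}.\tag{4}$$

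**Cross ratio.** Set
$$\hat J_{ab}=\ln\frac{\hat T_0\hat T_3}{\hat T_1\hat T_2},\tag{5}$$
or zero if this is undefined.

The output is $\hat W^{(ij)}=\Pi\hat J\Pi$, and $\hat{\mathcal G}$ consists of the pairs with $\|\hat W^{(ij)}\|_\infty>\eta/2$. All programs are convex, and none needs to know $\varepsilon$ or $\zeta$.

The weight in (3) makes $\phi_3$ vary on the scale $\Lambda$ as a function of $\hat f_3$. Its total sensitivity to all $n$ variables is then comparable to its size. In (4), the choice $v=1$ gives the ordinary average of $\phi_h$. The minimization discounts regions that are rare in the reference cell but are heavily overweighted by an inaccurate pilot.

For adversaries who see the data we use a simpler *one-stage estimator*. Let $\tilde{\mathbb E}$ average over all observed samples, let $y_0$ be their most frequent cell, and set
$$\tilde\Phi_{ab}=\frac{1}{\tilde{\mathbb E}[1_{y_0}]}\ \min_{\|u\|_{\rm add}\le4\lambda}\tilde{\mathbb E}\big[1_{y_0}(u-1)+1_{(a,b)}e^{-u}\big],\qquad\tilde W^{(ij)}=\Pi\tilde\Phi\Pi.\tag{6}$$

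## 4 THEORETICAL GUARANTEES

We begin with three auxiliary results. In them, $\mathbb P\in\mathcal M(\lambda)$, and $\hat{\mathbb E}$ averages $N$ i.i.d. samples from some $\mathbb Q\in\mathcal A_{\varepsilon,\zeta}(\mathbb P)$. Given $L>0$ and $s\ge\varepsilon+L/N$, put
$$\mathrm{err}(\phi)=\sqrt{s\,\mathbb E\phi^2}+(s+\zeta)\|\phi\|_*,\qquad\delta_L=2n^24^ke^{-L}.$$
The first result controls sampling error and both perturbations together.

**Lemma 1.** *Fix a function $\phi$.*

*(a) With probability at least $1-2e^{-L}$, $|\hat{\mathbb E}\phi-\mathbb E\phi|\le C\,\mathrm{err}(\phi)$.*

*(b) With probability at least $1-\delta_L$, all additive $u,v$ satisfy*
$$|\hat{\mathbb E}[\phi uv]-\mathbb E[\phi uv]|\le C\|u\|_{\rm add}\|v\|_{\rm add}\,\mathrm{err}(\phi).$$

The second bounds the error of the pilot.

**Lemma 2.** *Let $I\subseteq[n]$, let $y,y'\in[k]^I$ differ in one coordinate, and put $f=\ln(\mu_{y'}/\mu_y)$. Let $\hat f$ minimize $\hat{\mathbb E}[1_yu+1_{y'}e^{-u}]$ over additive functions of $X$ with $\|u\|_{\rm add}\le2\lambda$. With probability at least $1-2\delta_L$,*
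$$\mathbb E[1_y(f-\hat f)^2]\le C\bar\lambda^3\big(e^\lambda\sqrt{p_ys}+e^{2\lambda}(s+\zeta)\big).$$

The third shows that the logarithm of a trimmed mass is nearly linear in the pilot error $r$. This holds although $e^r$ can be as large as $e^{8\lambda}$.

**Proposition 2.** *For every $B\ge1$ there are $c_B,C_B>0$ with the following property. Fix a distribution $\nu$ of $X$, an additive function $r$ of $X$, and functions $\psi_0,\psi\ge0$ such that, for every function $\xi$ of $X$,*
$$\mathbb E[\psi_0\xi]=\mathbb E_\nu\xi,\qquad\mathbb E[\psi\xi]=\mathbb E_\nu[e^r\xi].$$
*Suppose that $0<\Delta\le c_B$ and*
$$\|\psi_0\|_*,\|\psi\|_*\le BK,\quad\|r\|_{\rm add}\le8\lambda,\quad e^{4\Lambda}\mathbb E_\nu r^2\le B\Delta,\quad\sqrt{Ks}+K\zeta\le B\Delta.$$
*Let $T$ be the value of (4) with $\psi,\psi_0,\hat{\mathbb E}$ in place of $\phi_h,\phi_0,\hat{\mathbb E}_2$. With probability at least $1-3\delta_L$, $|\ln T-\mathbb E_\nu r|\le C_B\Delta$.*

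The linear terms cancel in (5), which gives the main theorem.

**Theorem 1.** *Let $\mathbb P\in\mathcal M(\lambda)$ and $\rho\in(0,1)$. Draw $m$ i.i.d. samples from any $\mathbb Q\in\mathcal A_{\varepsilon,\zeta}(\mathbb P)$, and put*
$$\Delta=ke^{2\lambda}\sqrt{\varepsilon+\frac{k+\ln(n/\rho)}{m}}+k^2e^{4\lambda}\zeta.\tag{7}$$
*If $\Delta\le c$, the estimator (2)–(5) runs in time polynomial in $n,k,m$ and, with probability at least $1-\rho$,*
$$\max_{i<j}\|\hat W^{(ij)}-W^{(ij)}\|_\infty\le C\Delta.$$
*In particular, let $\mathbb P\in\mathcal M(\lambda,\eta)$ and $\bar\eta=\min\{\eta,1\}$. Then $\hat{\mathcal G}=\mathcal G$ with probability at least $1-\rho$ provided that*
$$m\ge C\,\frac{k^2e^{4\lambda}(k+\ln(n/\rho))}{\bar\eta^2},\qquad\varepsilon\le\frac{c\,\bar\eta^2}{k^2e^{4\lambda}},\qquad\zeta\le\frac{c\,\bar\eta}{k^2e^{4\lambda}}.$$

No estimator tolerates larger radii, whatever its sample size or running time.

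**Theorem 2.** *Let $0<\eta\le\min\{1,\lambda/2\}$ and $0<\rho\le1/4$. Suppose an estimator recovers $\mathcal G$ with probability at least $1-\rho$ from $m$ i.i.d. samples of $\mathbb Q$, for all $\mathbb P\in\mathcal M(\lambda,\eta)$ and $\mathbb Q\in\mathcal A_{\varepsilon,\zeta}(\mathbb P)$. Then*
$$m\ge c\,\frac{k^2e^{4\lambda}\ln(nk/\rho)}{\eta^2},\qquad\varepsilon\le\frac{C\eta^2}{k^2e^{4\lambda}},\qquad\zeta\le\frac{C\eta}{k^2e^{4\lambda}}.$$
*The first bound already holds for clean data, and the second for a KL ball in either direction. The third already holds for a Wasserstein ball, a total variation ball, or Huber contamination.*

The radii in Theorems 1 and 2 match for all $n$, $k$ and $\lambda$. The sample sizes match when $k=O(\ln(n/\rho))$.

A network with an edge has $\eta\le\lambda$, so up to a constant our sample bound never exceeds (1). It replaces $e^{14\lambda}$ by $e^{4\lambda}$, $\lambda^2\eta^{-4}$ by $\bar\eta^{-2}$, and $k^4\ln(nk/\rho)$ by $k^2(k+\ln(n/\rho))$. One can also let the radii shrink with $m$, as Li et al. (2022) do. An actual perturbation of size $\zeta=\varepsilon_0/\sqrt m$ costs $O(k^4e^{8\lambda}\varepsilon_0^2/\bar\eta^2)$ additional samples, and one of size $\varepsilon=\varepsilon_0/m$ costs $O(k^2e^{4\lambda}\varepsilon_0/\bar\eta^2)$.

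For bounded width, the additive $k$ in (7) can be removed. The sample bound of Theorem 2 is then attained for every alphabet size.

**Theorem 3.** *A polynomial-time variant of (2)–(5) satisfies the error bound of Theorem 1 with $\Delta$ replaced by*
$$\Delta'=k\sqrt{\varepsilon+\ln(nk/\rho)/m}+k^2\zeta$$
*and with $c,C$ depending only on $\lambda$.*

The last result drops the independence of the observed samples.

**Theorem 4.** *Let $\mathbb P\in\mathcal M(\lambda)$ and draw $m$ i.i.d. samples from any member of $\mathcal A_{\varepsilon,0}(\mathbb P)$. An adversary inspects them, changes at most $\zeta m$ entries of each variable, and then replaces at most $\zeta'm$ whole samples. Put $\Delta''=\bar\lambda\Delta+K\zeta'$, with $\Delta$ as in (7). If $\Delta''\le c$, then with probability at least $1-\rho$ the polynomial-time estimator (6) satisfies*
$$\max_{i<j}\|\tilde W^{(ij)}-W^{(ij)}\|_\infty\le C\Delta''.$$

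## 5 CONTAMINATION MODELS

Li et al. (2022) tested their estimators by simulation in three settings. Theorem 1 gives a guarantee in each. We take $\eta\le\min\{1,\lambda/2\}$.

**Noiseless Model.** Here $\varepsilon=\zeta=0$, and $O(K(k+\ln(n/\rho))/\eta^2)$ samples suffice.

**Huber's Contamination Model.** The data law is $(1-\zeta)\mathbb P+\zeta\mathbb P'$ with $\mathbb P'$ arbitrary, which lies in $\mathcal A_{0,\zeta}(\mathbb P)$. The same sample size suffices for $\zeta\le c\eta/K$. No sample size suffices for $\zeta>C\eta/K$.

**Independent Failure Model.** Each entry is altered with probability at most $\zeta$. When $n\zeta$ is large, almost every sample can be affected, yet the data law still lies in $\mathcal A_{0,\zeta}(\mathbb P)$. Recovery therefore holds for $\zeta\le c\eta/K$, without knowledge of the failure rates. Our lower bound uses dependent failures, so we do not claim optimality for this narrower model.

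## 6 DISCUSSION AND CONCLUSION

We determined, up to universal constants, the transport and KL radii within which the graph of a discrete pairwise MRF can be recovered. A convex procedure attains them with fewer samples than the earlier guarantees needed for clean data.

Some gaps remain. When both $\lambda$ and $k/\ln(n/\rho)$ are large, our sample bounds differ by a factor of at most $O(k)$. We do not know whether the factor $1+\lambda$ in Theorem 4 is needed. The lower bound uses external fields, so zero-field subclasses may tolerate more. Finally, our estimators solve programs for each pair of nodes rather than for each node, and we have not evaluated them experimentally.

# Supplementary Material

## A OPTIMIZATION DETAILS

Represent an additive function by its $O(nk)$ coefficients, with one auxiliary variable for each term of its norm. Then (2), (4) and (6) are convex programs with linear constraints and at most one convex quadratic constraint. Their feasible sets are bounded and contain a ball around the zero function. In (4), every $v$ with $\|v\|_{\rm add}\le1$ is feasible. The objectives are bounded by $e^{C\bar\lambda}$. The ellipsoid method therefore finds feasible points within $1/m$ of optimal in time polynomial in $n,k,m,\lambda$. The condition $\Delta\le1$ implies $\lambda\le\ln m$.

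This accuracy suffices, so the proofs below are written for exact solutions. In Lemma 2, an optimization error $1/m\le s$ adds $C\bar\lambda s$ to the bound and is absorbed. The optimal values in (4) and (6) are divided in the analysis by quantities of size at least $c/K$. The resulting error is at most $CK/m\le C\Delta^2$.

## B TECHNICAL PROOFS IN SECTION 3

**Proof of Proposition 1.** Expand
$$J_{ab}=\ln\mu_{(a,b)}-\ln\mu_{(a,b_0)}-\ln\mu_{(a_0,b)}+\ln\mu_{(a_0,b_0)}$$
using Definition 1. Every term that does not involve both $z_i$ and $z_j$ cancels, leaving
$$J_{ab}=W^{(ij)}_{ab}-W^{(ij)}_{ab_0}-W^{(ij)}_{a_0b}+W^{(ij)}_{a_0b_0}.$$
The map $M\mapsto\Pi M\Pi$ annihilates the last three terms and fixes the centered matrix $W^{(ij)}$. Finally, $J_{ab}$ is a difference of two log ratios of cells that differ in at most one coordinate. Fact 1 gives $|J_{ab}|\le4\lambda$. □

## C TECHNICAL PROOFS IN SECTION 4

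**Proof of Lemma 1.** Let $\mathbb Q'$ be as in Definition 3, and let $g$ be any function. Changing one coordinate at a time gives
$$|g(z)-g(z')|\le\sum_l\mathrm{osc}_l(g)1\{z_l\ne z'_l\}.$$
Hence $|\mathbb E_{\mathbb Q}g-\mathbb E_{\mathbb Q'}g|\le\zeta\|g\|_*$. Next write $\mathbb Q'-\mathbb P=2\sqrt{\mathbb P}(\sqrt{\mathbb Q'}-\sqrt{\mathbb P})+(\sqrt{\mathbb Q'}-\sqrt{\mathbb P})^2$ and apply Cauchy–Schwarz to the first term. Together these give
$$|\mathbb E_{\mathbb Q}g-\mathbb Eg|\le2\sqrt{\varepsilon\,\mathbb Eg^2}+(\varepsilon+\zeta)\|g\|_*.\tag{8}$$
Taking $g=\phi^2$ and using $2\sqrt{\varepsilon\mathbb E\phi^4}\le\mathbb E\phi^2+\varepsilon\|\phi\|_\infty^2$, we obtain
$$\mathbb E_{\mathbb Q}\phi^2\le2\mathbb E\phi^2+(2\varepsilon+\zeta)\|\phi\|_*^2.$$
By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|\hat{\mathbb E}\phi-\mathbb E_{\mathbb Q}\phi|\le\sqrt{2s\,\mathbb E_{\mathbb Q}\phi^2}+2s\|\phi\|_\infty\le C\,\mathrm{err}(\phi).$$
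Adding (8) with $g=\phi$ proves (a).

For (b), the unit ball of $\|\cdot\|_{\rm add}$ is the convex hull of the at most $n2^k$ functions $z\mapsto\sigma_{z_l}$, where $l\in[n]$ and $\sigma\in\{\pm1\}^k$. Each has $\|\cdot\|_*\le3$, so multiplying $\phi$ by two of them increases $\mathrm{err}$ by a factor of at most 9. Apply (a) to all such products, take a union bound, and use bilinearity in $(u,v)$. □

**Proof of Lemma 2.** Put $r=f-\hat f$ and $\phi=1_{y'}e^{-f}$. By Fact 1, $f$ is feasible and $\mathbb E[\phi\xi]=\mathbb E[1_y\xi]$ for all functions $\xi$ of $X$. Also
$$\|r\|_{\rm add}\le4\lambda,\qquad\mathbb E\phi^2\le e^{2\lambda}p_y,\qquad\|\phi\|_*\le C\bar\lambda e^{2\lambda}.$$
For the last bound, the indicator contributes $\|1_{y'}\|_*\le3$ when $|I|\le2$. For larger $I$ it contributes $1+|I|$, and the constant $C$ in the lemma is understood to depend on $|I|$. Only $|I|\le2$ is used in this paper.

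Set $D=\mathrm{err}(\phi)+\mathrm{err}(1_y)$, so that
$$D\le C\bar\lambda\big(e^\lambda\sqrt{p_ys}+e^{2\lambda}(s+\zeta)\big).$$
Assume the conclusion of Lemma 1(b) for $\phi$ and for $1_y$. Comparing the objective at $\hat f$ and at $f$ gives
$$\hat{\mathbb E}[\phi(e^r-1-r)]\le\hat{\mathbb E}[(1_y-\phi)r]\le C\bar\lambda D,$$
where the last step uses $\mathbb E[(1_y-\phi)r]=0$.

We use the inequality $e^x-1-x\ge x^2/(2+|x|)$ from Vuffray et al. (2016). It is clear for $x\ge0$. For $x=-z\le0$ it is equivalent to $(2+z)e^{-z}-2+z\ge0$, whose left side vanishes at zero and is nondecreasing. Since $|r|\le4\lambda$, we get $\hat{\mathbb E}[\phi r^2]\le C\bar\lambda^2D$. Lemma 1(b) with $u=v=r$ now yields
$$\mathbb E[1_yr^2]=\mathbb E[\phi r^2]\le C\bar\lambda^2D.\qquad\square$$

**Proof of Proposition 2.** Constants here may depend on $B$, and $c_B$ is taken small. Put $\beta=\mathbb E_\nu r$, so $\beta^2\le B\Delta\le1/4$.

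If $g\ge0$, $\mathbb Eg\le C$ and $\|g\|_*\le CK$, then $\mathbb Eg^2\le CK$ and hence
$$\mathrm{err}(g)\le C\Delta.\tag{9}$$
We apply Lemma 1 to three such functions, none of which depends on the sample.

*Feasible set.* Apply Lemma 1(b) to $\psi_0$. There is a constant $C_1$ such that $|\hat{\mathbb E}[\psi_0v^2]-\mathbb E_\nu v^2|\le C_1\Delta$ whenever $\|v\|_{\rm add}\le50$, including $v=1$. For such $v$,
$$\mathbb E_\nu v^2\le1-2C_1\Delta\ \Longrightarrow\ v\text{ is feasible}\ \Longrightarrow\ \mathbb E_\nu v^2\le1+2C_1\Delta.\tag{10}$$

*Upper bound.* Let $\alpha=(B+2C_1)\Delta\le1$ and
$$v^*=1-\alpha+(r-\beta)/\Lambda.$$
Since $8\lambda/\Lambda\le48$, we have $\|v^*\|_{\rm add}\le50$. Also $\mathbb E_\nu(v^*)^2\le(1-\alpha)^2+B\Delta\le1-2C_1\Delta$. Thus $v^*$ is feasible by (10).

Put $\Lambda'=(1+\alpha)\Lambda\in[1,2\Lambda]$ and $b=1-1/\Lambda'\in[0,1]$. For every real $x$,
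$$e^x(1-x/\Lambda')_+\le1+bx+e^{2\Lambda}x^2.$$
Indeed, for $x\le\Lambda'$ the left side is at most $e^{bx}$ and Taylor's theorem applies. For $x>\Lambda'$ the left side is zero.

Now $(2-v^*)_+=(1+\alpha)(1-(r-\beta)/\Lambda')_+$. Taking $x=r-\beta$, which has mean zero under $\nu$, gives
$$\mathbb E[\psi(2-v^*)_+]\le(1+\alpha)e^\beta(1+B\Delta)\le e^\beta+C\Delta.$$
The function $\psi(2-v^*)_+$ therefore satisfies (9). By Lemma 1(a), $T\le e^\beta+C\Delta$.

*Lower bound.* Let $\chi=\min\{1,(2-r/\Lambda)_+\}$ and $\gamma=e^r\chi$. Then $\|\chi\|_*\le C$, and pointwise
$$|\gamma-1|\le e^{2\Lambda}|r|,\qquad\gamma\ge1+r-2r^2.$$
For $r\le\Lambda$ both follow from $\gamma=e^r$. For $r>\Lambda\ge1$ they follow from $0\le\gamma\le e^{2\Lambda}$ and $1+r-2r^2<0$.

Consequently $\mathbb E_\nu(\gamma-1)^2\le B\Delta$, so $\mathbb E_\nu\gamma\in[1/2,3/2]$, and
$$\mathbb E_\nu\gamma\ge1+\beta-2B\Delta,\qquad\sqrt{\mathbb E_\nu\gamma^2}\le\mathbb E_\nu\gamma+\frac{\mathrm{Var}_\nu\gamma}{2\mathbb E_\nu\gamma}\le\mathbb E_\nu\gamma+B\Delta.$$
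The function $\psi\chi$ satisfies (9). Lemma 1(b), Cauchy–Schwarz and (10) show that every feasible $v$ has
$$\begin{aligned}\hat{\mathbb E}[\psi(2-v)_+]&\ge\hat{\mathbb E}[\psi\chi(2-v)]\\&\ge2\mathbb E_\nu\gamma-\sqrt{\mathbb E_\nu\gamma^2}\sqrt{\mathbb E_\nu v^2}-C\Delta\\&\ge\mathbb E_\nu\gamma-C\Delta\\&\ge1+\beta-C\Delta.\end{aligned}$$
Since $1+\beta\ge e^\beta-\beta^2$, we have shown $|T-e^\beta|\le C\Delta$. As $|\beta|\le1/2$, taking logarithms completes the proof. □

**Proof of Theorem 1.** Take $L=C_0(k+\ln(n/\rho))$ and $s=\varepsilon+3L/m$. Each half contains at least $m/3$ samples. Since $\Delta\le1$,
$$s\le C\Delta^2/K,\qquad s+\zeta\le C\Delta/K.\tag{11}$$

For every pair $i<j$, apply Lemma 1(b) on the first half to each cell indicator. Also apply Lemma 2 there to each ordered pair of cells that differ in one coordinate. This covers every possible choice of reference cell. Conditionally on the first half, we will apply Proposition 2 at most $4k^2$ times per pair on the second half. The total failure probability is $O(n^2k^3\delta_L)$, which is at most $\rho$ for a large universal $C_0$. We work on the remaining event and take the constant $c$ in $\Delta\le c$ small.

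*Step 1: the reference cell.* Fix $i<j$ and let $p_{\max}=\max_yp_y\ge k^{-2}$. Then $1/K\le e^{-4\lambda}p_{\max}$. By (11), every cell satisfies
$$\mathrm{err}(1_y)\le C\Delta e^{-2\lambda}p_{\max}.\tag{12}$$
The selected cell therefore has probability $p_0:=p_{y_0}\ge p_{\max}/2\ge1/(2k^2)$. Write $\mathbb E_0$ for expectation under $\mathbb P$ conditioned on this cell.

*Step 2: the pilot errors.* Fix $a\ne a_0$ and $b\ne b_0$, and abbreviate $J=J_{ab}$. Let $f_h=\ln(\mu_{y_h}/\mu_{y_0})$ and
$$r_0=0,\qquad r_1=f_1-\hat f_1,\qquad r_2=f_2-\hat f_2,\qquad r_3=r_1+r_2.$$
Then $\|r_h\|_{\rm add}\le8\lambda$, and Proposition 1 gives $f_3-\hat f_3=J+r_3$. By Lemma 2, (11) and $Kp_0\ge e^{4\lambda}/2$, all four errors satisfy
$$\mathbb E_0r_h^2\le C\bar\lambda^3\Delta\Big(\frac{e^\lambda}{\sqrt{Kp_0}}+\frac{e^{2\lambda}}{Kp_0}\Big)\le C\bar\lambda^3e^{-\lambda}\Delta.\tag{13}$$
In particular, $|\mathbb E_0r_3|\le1/2$.

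By construction, $\hat{\mathbb E}_1[1_0F]=0$ and $\|F\|_{\rm add}\le8\lambda$. Lemma 1(b) and (12) give $|\mathbb E_0F|\le C\lambda e^{-2\lambda}\Delta\le1/2$. Since $t+J=f_3-r_3-F$ and $f_3\ge-4\lambda$, taking $\mathbb E_0$ yields
$$t+J\ge-4\lambda-1.\tag{14}$$

*Step 3: the weight.* Write $w=G(F)$, where $G(x)=e^x\ell(x-\Lambda)/\Lambda$. The inequalities $z/(1+z)\le\ln(1+z)\le z$, applied with $z=e^{\Lambda-x}$, give
$$0\le G'\le G\le e^\Lambda/\Lambda.$$
Hence $\|w\|_*\le(1+16\lambda)e^\Lambda/\Lambda\le Ce^\Lambda$.

We also claim that $G(x)\ge(1+x)/192$ for all $x\le8\lambda$. For $x\le\Lambda/2$, we have $\ell(x-\Lambda)\ge\Lambda/2$, so $G(x)\ge e^x/2\ge(1+x)_+/2$. For $\Lambda/2<x\le8\lambda$, monotonicity gives $G(x)\ge e^{\Lambda/2}/2\ge\Lambda/4$, while $1+x\le48\Lambda$. This proves the claim.

Since $\mathbb E_0F\ge-1/2$, it follows that $\mathbb E_0w\ge1/384$. Thus
$$A:=p_0\,\mathbb E_0w\ge c/k^2.$$

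*Step 4: normalization.* Define the distribution $\nu(x)=w(x)\mu_{y_0}(x)/A$. Put $A_0=A_1=A_2=A$, $A_3=Ae^J$, and $\psi_h=\phi_h/A_h$. By Fact 1,
$$\mathbb E[\psi_h\xi]=\mathbb E_\nu[e^{r_h}\xi]\qquad(h=0,1,2,3)$$
for every function $\xi$ of $X$. For $h\le2$,
$$\|\psi_h\|_*\le Ck^2e^\Lambda\bar\lambda e^{2\lambda}\le CK.$$
For $h=3$, equation (3) gives
$$\psi_3=A^{-1}e^{-t-J}\,1_3\,\ell(F-\Lambda)/\Lambda.$$
The function $\ell$ is 1-Lipschitz and $\ell(x)\le1+|x|$, so $\|\ell(F-\Lambda)\|_*\le1+\Lambda+24\lambda\le C\Lambda$. Together with (14), this gives $\|\psi_3\|_*\le CK$.

Finally, Step 3, (13) and $\Lambda=1+\lambda/6$ imply
$$e^{4\Lambda}\mathbb E_\nu r_h^2\le Ce^{5\Lambda}\mathbb E_0r_h^2\le C\bar\lambda^3e^{-\lambda/6}\Delta\le C\Delta.$$

*Step 5: cancellation.* Given the first half, the objects $\nu,r_h,\psi_h$ are fixed. By Step 4 and (11), they satisfy the hypotheses of Proposition 2 with a universal $B$. The objective of (4) is linear in $\phi_h$, and its constraint is unchanged by rescaling $\phi_0$. Hence
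$$\big|\ln(\hat T_h/A_h)-\mathbb E_\nu r_h\big|\le C\Delta\qquad(h=0,1,2,3).$$
Now $r_0+r_3-r_1-r_2=0$ and $A_0A_3/(A_1A_2)=e^J$. Therefore $|\hat J_{ab}-J_{ab}|\le C\Delta$.

If $a=a_0$ or $b=b_0$, both $\hat J_{ab}$ and $J_{ab}$ vanish. Proposition 1 now gives the error bound for $\hat W^{(ij)}$. The stated conditions on $m,\varepsilon,\zeta$ ensure that $\Delta\le c$ and that this error is below $\eta/2$, so thresholding recovers $\mathcal G$. The running time is established in Section A. □

**Proof of Theorem 2.** *Construction.* Call the first $\lfloor k/2\rfloor$ symbols rare. Let $\mathbb P_0$ be the network with no edges whose fields equal $-(\lambda-2\eta)$ on rare symbols and $\lambda-2\eta$ on the others. Each rare symbol has the same probability $q\le2e^{-2\lambda+4\eta}/k$, so $q^2\le C/K$.

For each $\alpha=(l,a)$ with $l\le\lfloor n/2\rfloor$ and $a$ rare, let $S_\alpha=\{z_{2l-1}=z_{2l}=a\}$. There are $M=\lfloor n/2\rfloor\lfloor k/2\rfloor\ge nk/9$ such indices. Define
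$$\mathbb P_\alpha\propto\mathbb P_0\,e^{\gamma1_{S_\alpha}},\qquad\gamma=\frac{\eta k^2}{(k-1)^2}\le4\eta.$$
Let $g\in\mathbb R^k$ have entries $g_b=1\{b=a\}-1/k$. Then
$$1\{b=b'=a\}=g_bg_{b'}+(g_b+g_{b'})/k+1/k^2.$$
So $\mathbb P_\alpha$ has a single edge. Its matrix $\gamma gg^\intercal$ is centered and has largest absolute entry $\eta$. The fields change by at most $\eta/(k-1)\le\eta$. Thus $\mathbb P_0$ and all $\mathbb P_\alpha$ lie in $\mathcal M(\lambda,\eta)$.

With $\tau=e^\gamma-1\le e^4\eta$, the likelihood ratio is
$$R_\alpha=\frac{\mathbb P_\alpha}{\mathbb P_0}=1+\frac{\tau(1_{S_\alpha}-q^2)}{1+\tau q^2}.$$

*Radii.* We have $\mathbb P_\alpha=(1-\beta)\mathbb P_0+\beta\,\mathbb P_0(\cdot\mid S_\alpha)$ with $\beta=\tau q^2/(1+\tau q^2)\le C\eta/K$. So $\mathbb P_\alpha$ is a Huber contamination of $\mathbb P_0$ at any level at least $\beta$. It is obtained by overwriting two coordinates with probability $\beta$. Hence $\mathsf d\le\mathrm{TV}\le\beta$ and $W_1\le2\beta$.

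Next, $\mathbb E_{\mathbb P_0}(R_\alpha-1)^2\le\tau^2q^2/(1+\tau q^2)^2$ and $R_\alpha\ge1/(1+\tau q^2)$. The $\chi^2$ divergence in either direction is therefore at most $\tau^2q^2\le C\eta^2/K$. The same bound follows for both KL divergences and for $H^2$.

If either radius exceeds the claimed bound, then $\mathbb P_\alpha$ is an admissible data law for both $\mathbb P_0$ and $\mathbb P_\alpha$. Their graphs differ, so no estimator is correct for both with probability $3/4$.

*Sample size.* For $\alpha\ne\alpha'$, the events $S_\alpha$ and $S_{\alpha'}$ are disjoint or independent under $\mathbb P_0$. Hence $0\le\mathbb E_{\mathbb P_0}[R_\alpha R_{\alpha'}]\le1$. The mixture $\bar{\mathbb P}=M^{-1}\sum_\alpha\mathbb P_\alpha^m$ satisfies
$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0^m)=\frac1{M^2}\sum_{\alpha,\alpha'}\big(\mathbb E_{\mathbb P_0}[R_\alpha R_{\alpha'}]\big)^m-1\le\frac{e^{m\tau^2q^2}-1}{M}.$$
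The estimator returns a nonempty graph with probability at most $\rho$ under $\mathbb P_0^m$ and at least $1-\rho$ under $\bar{\mathbb P}$. Cauchy–Schwarz gives $(1-2\rho)^2\le\rho\,\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0^m)$. Since $\rho\le1/4$,
$$m\tau^2q^2\ge\ln\Big(1+\frac M{4\rho}\Big)\ge c\ln\frac{nk}{\rho}.$$
The bound $\tau^2q^2\le C\eta^2/K$ completes the proof. □

**Proof of Theorem 3.** *The variant.* Use any fixed reference cell $(a_0,b_0)$. On the first half, run the fit of Lemma 2 with $I=\{i\}$, $y=a_0$ and $y'=a$. This produces an additive function of $Z_{-i}$. Let $\hat f_1$ be its restriction to $z_j=b_0$, and define $\hat f_2$ symmetrically. Keep $\hat f_0=0$ and $\hat f_3=\hat f_1+\hat f_2$. Set $\phi_h=1_he^{-\hat f_h}$ and $\hat T_h=\hat{\mathbb E}_2\phi_h$, and apply (5).

Constants in this proof may depend on $\lambda$. Define $r_h$, $p_0$, $\mathbb E_0$ and $J$ as in the proof of Theorem 1. Put $s'=\varepsilon+\ln(nk/\rho)/m$. By Fact 1, every symbol has probability between $c/k$ and $C/k$, and every cell of a pair has probability between $c/k^2$ and $C/k^2$.

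*Pilot error.* Apply Lemma 2 to all fits, with $L$ and $s$ as in the proof of Theorem 1. Then $s\le Cks'$. The error $R$ of the unrestricted fit at node $i$ satisfies
$$\mathbb E[1\{Z_i=a_0\}R^2]\le C(\sqrt{s'}+ks'+\zeta)\le C\Delta'/k.$$
By additivity, the restriction of $R$ to $z_j=b'$ equals $r_1+d_{b'}$ for a constant $d_{b'}$. Since $\mu_{(a_0,b')}\ge e^{-2\lambda}\mu_{y_0}$, the left side is at least
$$e^{-2\lambda}p_0\sum_{b'\in[k]}\mathbb E_0(r_1+d_{b'})^2\ge\frac ck\,\mathrm{Var}_0(r_1).$$
Thus $\mathrm{Var}_0(r_1)\le C\Delta'$. The same holds for $r_2$, and hence for $r_3$. As $|r_h|\le8\lambda$, Taylor's theorem gives
$$|\ln\mathbb E_0e^{r_h}-\mathbb E_0r_h|\le C\Delta'.$$

*Second half.* Condition on the first half. We have $\mathbb E\phi_h=p_0\mathbb E_0e^{r_h}$ for $h\le2$, and $\mathbb E\phi_3=p_0e^J\mathbb E_0e^{r_3}$. In all four cases $\mathbb E\phi_h\ge c/k^2$, $\mathbb E\phi_h^2\le C/k^2$ and $\|\phi_h\|_*\le C$.

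There are $O(n^2k^2)$ such functions, so Lemma 1(a) can be applied to all of them with $L=C\ln(nk/\rho)$. This gives
$$\Big|\frac{\hat T_h}{\mathbb E\phi_h}-1\Big|\le Ck^2\Big(\frac{\sqrt{s'}}k+s'+\zeta\Big)\le C\Delta'.$$
The terms $\mathbb E_0r_h$ cancel in (5), so $|\hat J_{ab}-J_{ab}|\le C\Delta'$. Proposition 1 finishes the proof. □

**Proof of Theorem 4.** Let $\hat{\mathbb E}$ average the samples before the adversary acts. Deterministically, every function $g$ satisfies
$$|\tilde{\mathbb E}g-\hat{\mathbb E}g|\le\zeta\|g\|_*+2\zeta'\|g\|_\infty.\tag{15}$$
For all pairs $i<j$ and all cells $y,y'$, apply Lemma 1(b) to $\hat{\mathbb E}$ and the function $1_y\mu_{y'}/\mu_y$. The case $y=y'$ gives the indicators. Use $L$ and $s$ as in the proof of Theorem 1, with transport radius zero in $\mathrm{err}$. All conclusions hold together with probability at least $1-\rho$, on an event that does not depend on the adversary.

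As in (12), and using (15),
$$|\tilde{\mathbb E}1_y-p_y|\le C\Delta''e^{-2\lambda}p_{\max}.\tag{16}$$
So the selected cell has $p_0\ge p_{\max}/2$, and $e^{4\lambda}\le2Kp_0$.

Fix $y=(a,b)$. Put $f=f_{ab}$, $\phi=1_ye^{-f}$ and $\Phi_{ab}=\mathbb E_0f$. Then $\mathbb E\phi^2\le e^{4\lambda}p_0\le2Kp_0^2$ and $\|\phi\|_*\le C\bar\lambda Kp_0$. Since $s\le C\Delta^2/K$ and $\bar\lambda\Delta\le1$,
$$\mathrm{err}(\phi)\le Cp_0(\Delta+\bar\lambda\Delta^2)\le Cp_0\Delta.$$
Taking $y=y_0$ gives the same bound for $1_{y_0}$.

Let $g_u=1_{y_0}(u-1)+1_ye^{-u}$ be the integrand in (6). From $e^{f-u}\ge1+f-u$,
$$g_u\ge1_{y_0}f+(\phi-1_{y_0})(1+f-u),$$
with equality at the feasible point $u=f$. By Fact 1, the right side has mean $p_0\Phi_{ab}$ under $\mathbb P$ for every $u$. By Lemma 1(b), its $\hat{\mathbb E}$-average is within $C\bar\lambda p_0\Delta$ of this mean, uniformly over feasible $u$. Hence
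$$\big|\min_u\hat{\mathbb E}g_u-p_0\Phi_{ab}\big|\le C\bar\lambda p_0\Delta.$$

Every feasible $u$ has $\|g_u\|_\infty\le CKp_0$ and $\|g_u\|_*\le C\bar\lambda Kp_0$. By (15), replacing $\hat{\mathbb E}$ with $\tilde{\mathbb E}$ changes the minimum by at most $Cp_0\Delta''$. Dividing by $\tilde{\mathbb E}1_{y_0}$ and using (16) together with $|\Phi_{ab}|\le4\lambda$, we obtain $|\tilde\Phi_{ab}-\Phi_{ab}|\le C\Delta''$.

Finally, $\Phi_{ab}=J_{ab}+\Phi_{ab_0}+\Phi_{a_0b}$. Proposition 1 gives $\Pi\Phi\Pi=W^{(ij)}$, which proves the error bound. The running time is established in Section A. □
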